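# A short proof of the joint block-diagonalization of contracted cumulant matrices for vector sources of arbitrary dimensions

Claude

*Autonomous unpublished manuscript*

**Abstract**

Ould-Baba, Antoni and Robin proved that the contracted cumulant matrices of a mixture of independent vector sources are block-diagonal in a common basis, whatever their order, and they computed the blocks. This paper derives their theorem directly from the definition of a cumulant. First, a contracted cumulant matrix is written as a single differential operator applied to the logarithm of the characteristic function. Second, one linear substitution in this operator gives both the block structure and the formula for the blocks. The argument treats even and odd orders together and holds for any mixing matrix. It is compared with the original proof and with the shorter arguments based on cumulant tensors or on Hessians.

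*Keywords:* Multidimensional Independent Component Analysis; Higher-order cumulant; Second characteristic function; Joint Block-Diagonalization.

## 1. Introduction

Independent component analysis (ICA) describes observations as linear combinations of independent scalar sources. Its multidimensional version (MICA), due to Cardoso [1], requires independence only between groups of sources. The model is

$$
\mathbf{x}=\mathbf{A}\mathbf{s}=\mathbf{A}_1\mathbf{s}_1+\cdots+\mathbf{A}_p\mathbf{s}_p, \tag{1}
$$

$$
\text{where}\quad
\begin{cases}
\mathbf{x}\in\mathbb{R}^m & \text{is observed},\\
\mathbf{s}_j\in\mathbb{R}^{n_j} & \text{is source number } j,\\
\mathbf{s}=(\mathbf{s}_1',\dots,\mathbf{s}_p')'\in\mathbb{R}^n & \text{stacks the sources, with } n=n_1+\cdots+n_p,\\
\mathbf{A}=(\mathbf{A}_1\ \cdots\ \mathbf{A}_p) & \text{mixes them, with } \mathbf{A}_j\in\mathbb{R}^{m\times n_j}.
\end{cases}
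$$

Algebraic separation methods rely on matrices, computable from $\mathbf{x}$, that have the form $\mathbf{A}\boldsymbol{\Delta}\mathbf{A}'$ with $\boldsymbol{\Delta}$ block-diagonal. Two families of such matrices are relevant here.

The first consists of contractions of cumulants. Cardoso and Souloumiac [2] used them on order 4 for scalar sources in the JADE algorithm, and Theis [10] adapted the algorithm to vector sources. Ould-Baba, Antoni and Robin [8, Theorem 4] proved the factorization for every order and all source dimensions, with an explicit $\boldsymbol{\Delta}$. Their proof analyzes the blocks of large Kronecker-structured matrices. A shorter proof can be assembled from the standard properties of cumulant tensors [7], which are set out for vector sources by Garrote-López and Stephenson [4].

The second family consists of Hessians. Yeredor [11] used the Hessian of the logarithm of the characteristic function for scalar sources, and Theis [9] did so for vector sources. Goyal, Vempala and Xiao [5] used higher derivatives of the same function. Hessians of the polynomial attached to a cumulant tensor appear in Ref. [4] and in Jiang [6].

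The present proof borrows its starting point from Refs. [11, 9]: the logarithm of the characteristic function of $\mathbf{x}$ is a sum with one term per source. The simplification is to perform the contraction on the differential operator, before anything is differentiated. The cumulant array of the mixture then never has to be computed. The only tools are the chain rule and the mixed-product rule for Kronecker products.

Section 2 fixes the setting, and section 3 writes contracted cumulant matrices in operator form. Section 4 states the theorem, whose proof is in Appendix A. Section 5 compares this proof with the earlier ones.

## 2. Generalities

### 2.1. Assumptions

An order $r\geq 3$ is fixed, and two assumptions are made on model (1):

1. the sources $\mathbf{s}_1,\dots,\mathbf{s}_p$ are mutually independent;
2. $\mathbb{E}\|\mathbf{s}_j\|^r<\infty$ for every $j$, so that the cumulants of order $r$ exist.

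Matrix $\mathbf{A}$ is any real $m\times n$ matrix.

### 2.2. Notations

A prime denotes transposition. The Kronecker product of $q$ copies of $\mathbf{B}$ is written $\otimes^q\mathbf{B}$, with $\otimes^0\mathbf{B}=1$. Set

$$
a=\lceil r/2\rceil-1,\qquad b=\lfloor r/2\rfloor-1,\qquad\text{so that } a+b=r-2 .
$$

On functions of $d$ real variables, $\mathbf{D}=(D_1,\dots,D_d)'=-\mathrm{i}\nabla$ is the gradient multiplied by $-\mathrm{i}$. The dimension $d$ is always that of the function to which $\mathbf{D}$ is applied.

Let $\mathbf{P}(\mathbf{z})$ be a matrix of polynomials of degree at most $r$ in $z_1,\dots,z_d$, and let $f$ be of class $C^r$. Then $\mathbf{P}(\mathbf{D})f$ denotes the matrix obtained by replacing each $z_u$ with $D_u$ and applying every entry to $f$. This is unambiguous because partial derivatives commute.

## 3. Contracted cumulant matrices in operator form

Let $\mathbf{y}\in\mathbb{R}^d$ be a random vector with $\mathbb{E}\|\mathbf{y}\|^r<\infty$. Its characteristic function is of class $C^r$ and equals 1 at the origin. With the principal logarithm, the function

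$$
\psi_{\mathbf{y}}(\mathbf{t})=\log\mathbb{E}\,e^{\mathrm{i}\mathbf{t}'\mathbf{y}}
$$

is therefore of class $C^r$ near the origin.

**Definition 1 (cumulants).** The cumulants of order $r$ of $\mathbf{y}$ are

$$
\operatorname{cum}(y_{i_1},\dots,y_{i_r})=D_{i_1}\cdots D_{i_r}\psi_{\mathbf{y}}(\mathbf{0}). \tag{2}
$$

**Definition 2 (contracted cumulant matrix [8, Eqs. (20)–(23)]).** Let $\mathbf{M}$ be a $d^a\times d^b$ matrix. Write $m_{i_1,\dots,i_{r-2}}$ for its entry in row $(i_1,i_3,\dots)$ and column $(i_2,i_4,\dots)$, with multi-indices in lexicographic order. Then $\mathcal{Q}^{\mathbf{y}}_{(r)}[\mathbf{M}]$ is the $d\times d$ matrix with entries

$$
\Big(\mathcal{Q}^{\mathbf{y}}_{(r)}[\mathbf{M}]\Big)_{u,v}=\sum_{i_1,\dots,i_{r-2}=1}^{d}m_{i_1,\dots,i_{r-2}}\operatorname{cum}(y_{i_1},\dots,y_{i_{r-2}},y_u,y_v). \tag{3}
$$

The two definitions can be read as one formula. Consider the matrix $\mathbf{z}\mathbf{z}'$ multiplied by a scalar polynomial:

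$$
\mathbf{P}_{\mathbf{M}}(\mathbf{z})=\Big[(\otimes^a\mathbf{z})'\,\mathbf{M}\,(\otimes^b\mathbf{z})\Big]\,\mathbf{z}\mathbf{z}'. \tag{4}
$$

Its entry $(u,v)$ is $\sum m_{i_1,\dots,i_{r-2}}\,z_{i_1}\cdots z_{i_{r-2}}z_uz_v$. Hence Eqs. (2) and (3) say that

$$
\mathcal{Q}^{\mathbf{y}}_{(r)}[\mathbf{M}]=\mathbf{P}_{\mathbf{M}}(\mathbf{D})\,\psi_{\mathbf{y}}(\mathbf{0}). \tag{5}
$$

## 4. Joint block-diagonalization on any order

**Theorem 1 (Ould-Baba, Antoni and Robin [8], stated there for orthogonal $\mathbf{A}$).** *Let $\mathbf{x}=\mathbf{A}\mathbf{s}$ satisfy the assumptions of subsection 2.1. For every $m^a\times m^b$ matrix $\mathbf{M}$,*

$$
\mathcal{Q}^{\mathbf{x}}_{(r)}[\mathbf{M}]=\mathbf{A}\,\operatorname{bdiag}\Big(\mathcal{Q}^{\mathbf{s}_1}_{(r)}[\mathbf{M}_1],\dots,\mathcal{Q}^{\mathbf{s}_p}_{(r)}[\mathbf{M}_p]\Big)\,\mathbf{A}', \tag{6}
$$

*where*

$$
\mathbf{M}_j=(\otimes^a\mathbf{A}_j')\,\mathbf{M}\,(\otimes^b\mathbf{A}_j). \tag{7}
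$$

*Proof.* See Appendix A. □

The pair $(a,b)$ equals $(k-1,k-1)$ when $r=2k$ and $(k,k-1)$ when $r=2k+1$. Thus Eqs. (6) and (7) are Eqs. (29) and (30) of Ref. [8], for both parities. When $\mathbf{A}$ is orthogonal, $\mathbf{A}'\mathcal{Q}^{\mathbf{x}}_{(r)}[\mathbf{M}]\mathbf{A}$ is block-diagonal, and the basis depends neither on $r$ nor on $\mathbf{M}$.

The ICA case [8, Corollary 5] follows at once.

**Corollary 2 (scalar sources).** *Suppose that every $n_j$ equals 1. Let $\mathbf{a}_j$ be column $j$ of $\mathbf{A}$ and $\kappa_j$ the cumulant of order $r$ of source $j$. Then*

$$
\mathcal{Q}^{\mathbf{x}}_{(r)}[\mathbf{M}]=\mathbf{A}\operatorname{diag}(\delta_1,\dots,\delta_n)\mathbf{A}',\qquad \delta_j=\kappa_j\,(\otimes^a\mathbf{a}_j)'\,\mathbf{M}\,(\otimes^b\mathbf{a}_j).
$$

*Proof.* For $d=1$, the sum (3) has a single term. □

**Remark 1.** Since $\mathbf{A}$ is arbitrary, the theorem also contains the familiar insensitivity of cumulants to independent additive Gaussian noise. The noise is an extra source with $\mathbf{A}_{p+1}=\mathbf{I}_m$. Its function $\psi$ has degree at most 2, so its block vanishes by Eq. (5).

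## 5. Comparison with earlier proofs

### 5.1. The original proof

The proof in Ref. [8] has four stages:

- it factorizes the full cumulant matrix of $\mathbf{x}$ (Proposition 1, Appendix A there);
- it finds the row blocks of the Kronecker factors by induction (Lemma 3, Appendix D);
- it proves an identity for the star product (Appendix C);
- it combines these results to evaluate the contraction (Appendix E).

Even and odd orders have separate formulae, and the odd case is left to analogy. None of the four stages is used here.

### 5.2. The tensor argument

The shortest earlier route known to the author is the one used for JADE [2]. Cavallo and Isufi [3, proof of Theorem 2] give a recent version for $r=4$ and scalar sources. To extend it, one first proves two properties of cumulant tensors: they are multilinear, and entries involving two different sources vanish [4, sections 3.3–3.4]. Additivity may replace the second property. Multilinearity turns entry $(u,v)$ of the contracted matrix into a sum over $2r-2$ indices,

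$$
\sum_{i_1,\dots,i_{r-2}}\ \sum_{l_1,\dots,l_r} m_{i_1,\dots,i_{r-2}}\,A_{i_1l_1}\cdots A_{i_{r-2}l_{r-2}}A_{ul_{r-1}}A_{vl_r}\operatorname{cum}(s_{l_1},\dots,s_{l_r}).
$$

One then discards the mixed terms, groups the others by source, exchanges the sums, and recognizes the entries of the matrices (7).

The two properties are themselves consequences of independence and the chain rule. Appendix A applies these directly to the matrix of interest, so neither property has to be established first. The multiple sum is replaced by the substitution $\mathbf{z}\mapsto\mathbf{A}_j\mathbf{z}$ in Eq. (4). The underlying facts are the same, and the saving lies in the removal of the intermediate results and of the index calculation.

### 5.3. The Hessian argument

One may instead differentiate twice in $\mathbf{t}$ the cumulant of order $r$ of the scalar $\mathbf{t}'\mathbf{x}$. See Ref. [6, Lemma 5.1], and Ref. [4, Lemma 3.1], where the transformation rule is credited to Mesters and Zwiernik. Given the two properties above, this yields Eq. (6) for the particular matrices $\mathbf{M}=(\otimes^a\mathbf{t})(\otimes^b\mathbf{t})'$.

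Two more steps are needed to reach every $\mathbf{M}$. One checks that both sides depend only on the symmetrization of the array $(m_{i_1,\dots,i_{r-2}})$, and one shows by polarization that the particular matrices span the symmetric arrays. Formula (5) holds for every $\mathbf{M}$ from the start, so both steps disappear.

## 6. Conclusion

A contracted cumulant matrix is the value at the origin of $\mathbf{P}_{\mathbf{M}}(\mathbf{D})\psi$. Independence splits $\psi$ into one term per source, and on term $j$ the operator $\mathbf{D}$ acts as $\mathbf{A}_j\mathbf{D}$. This proves the main theorem of Ref. [8], including the expression of the blocks, for all orders, source dimensions and mixing matrices.

## Appendix A. Proof of Theorem 1

By independence, $\mathbb{E}\,e^{\mathrm{i}\mathbf{t}'\mathbf{x}}=\prod_j\mathbb{E}\,e^{\mathrm{i}(\mathbf{A}_j'\mathbf{t})'\mathbf{s}_j}$. For small $\mathbf{t}$ all the factors are close to 1, so their principal logarithms add:

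$$
\psi_{\mathbf{x}}(\mathbf{t})=\sum_{j=1}^p\psi_{\mathbf{s}_j}(\mathbf{A}_j'\mathbf{t}). \tag{A.1}
$$

The chain rule reads $\mathbf{D}\big[f(\mathbf{A}_j'\mathbf{t})\big]=(\mathbf{A}_j\mathbf{D}f)(\mathbf{A}_j'\mathbf{t})$. The result is again a function of $\mathbf{A}_j'\mathbf{t}$, so the rule can be repeated: on term $j$ of (A.1), every factor $\mathbf{D}$ becomes $\mathbf{A}_j\mathbf{D}$.

Since $\otimes^q(\mathbf{A}_j\mathbf{z})=(\otimes^q\mathbf{A}_j)(\otimes^q\mathbf{z})$, the same substitution in Eq. (4) gives

$$
\mathbf{P}_{\mathbf{M}}(\mathbf{A}_j\mathbf{z})=\Big[(\otimes^a\mathbf{z})'\,\mathbf{M}_j\,(\otimes^b\mathbf{z})\Big]\,\mathbf{A}_j\mathbf{z}\mathbf{z}'\mathbf{A}_j'=\mathbf{A}_j\,\mathbf{P}_{\mathbf{M}_j}(\mathbf{z})\,\mathbf{A}_j'. \tag{A.2}
$$

Apply $\mathbf{P}_{\mathbf{M}}(\mathbf{D})$ to (A.1) and set $\mathbf{t}=\mathbf{0}$. By Eqs. (5) and (A.2),

$$
\mathcal{Q}^{\mathbf{x}}_{(r)}[\mathbf{M}]
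=\sum_{j=1}^p\mathbf{P}_{\mathbf{M}}(\mathbf{A}_j\mathbf{D})\,\psi_{\mathbf{s}_j}(\mathbf{0})
=\sum_{j=1}^p\mathbf{A}_j\,\mathcal{Q}^{\mathbf{s}_j}_{(r)}[\mathbf{M}_j]\,\mathbf{A}_j' .
$$

The last sum is the block product in Eq. (6). □
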